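\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\NORMAL}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ib}{\bar I}
\newcommand{\xs}{x_\star}
\newcommand{\us}{u_\star}
\newcommand{\xh}{\widehat x}
\newcommand{\mlo}{\underline{\mu}}
\newcommand{\mhi}{\overline{\mu}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\cone}{\overline{\mathrm{cone}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\title{Sharp sample complexity and dose thresholds for polychromatic tomographic reconstruction: A localization approach}
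\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-material polychromatic computed tomography in the model of Lou, Verchand, Fridovich-Keil and Pananjady. For Gaussian measurements, Poisson noise of intensity $\Ib$, and a signal in $\R^d$ with norm of order $R\ge1$, we prove that the number of rays needed for a small Euclidean error $\epsilon$ is, up to constant factors,
\[
d+\frac{Rd}{\log\big(1+\Ib\epsilon^2 d/(d+R^2)\big)}.
\]
An efficient algorithm attains this bound in $O(\log(R/\epsilon))$ iterations. It also handles convex constraints and noise with only a finite variance. The earlier guarantee needs order $R^8d/(\Ib\epsilon^2)$ rays and $R^4\log(R/\epsilon)$ iterations, and it becomes exponential in $R$ when the number of rays is proportional to $d$. In that proportional regime we find the exact exponent of the required dose. For nonnegative measurements such as the Radon transform, we remove the exponential factor from the iteration complexity whenever every ray delivers at least one photon on average.
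\end{abstract}

\section{Introduction and methodology}

A computed tomography (CT) scan spends two resources: the number $n$ of rays, and the mean number $\Ib$ of photons sent along each ray. We ask how much of each is needed in the single-material polychromatic model of Lou et al.~\cite{lou}. There, a signal $\xs$ in a closed convex set $X\subseteq\R^d$ is observed through pairs $(a_i,y_i)_{i=1}^n$ with
\begin{equation}\label{model}
\EE[y_i\mid a_i]=\Ib\,h(\ip{a_i}{\xs}),\qquad h(t)=\sum_{j=1}^W s_je^{-\mu_jt_+}.
\end{equation}
The spectral weights $s_j>0$ sum to one, the attenuation coefficients $\mu_j$ are positive, and both are known. In the \emph{Poisson model}, the counts $y_i$ are conditionally independent Poisson variables with these means.

The EXACT algorithm of~\cite{lou} applies the extragradient method to the monotone operator $x\mapsto\frac1n\sum_i(y_i-\Ib h(\ip{a_i}{x}))a_i$. Its guarantees cover nonnegative and Gaussian measurements, and both degrade quickly as the object gets thicker. Lou et al.\ ask for the information-theoretic limits under Poisson noise, and for the best way to divide a photon budget between $n$ and $\Ib$. We answer both questions for Gaussian measurements and improve both guarantees.

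\subsection{Formal model and approach}\label{sec:alg}

Write $z_i=y_i/\Ib$, $\mlo=\min_j\mu_j$ and $\mhi=\max_j\mu_j$. Our main result uses two assumptions.

\begin{assumption}\label{as:design}
We have $a_i\sim\NORMAL(0,I_d)$, and $R/5\le\|\xs\|\le R$ for a known $R\ge1$.
\end{assumption}

\begin{assumption}\label{as:noise}
The pairs $(a_i,y_i)$ are i.i.d.\ and obey~\eqref{model}. The law of $y_i$ given $a_i$ depends only on $\ip{a_i}{\xs}$, and $\mathrm{Var}(z_i\mid a_i)\le\tau^2$.
\end{assumption}

The same knowledge of the norm is implicit in~\cite[Theorem 3]{lou}. That theorem assumes $\|x-\xs\|\le4\|\xs\|$ on $X$, so $R=\max_{x\in X}\|x\|$ lies between $\|\xs\|$ and $5\|\xs\|$. Assumption~\ref{as:noise} holds for Poisson noise with $\tau^2=1/\Ib$. It also allows electronic noise and heavy tails.

To measure structure, let $\cC$ be the closure of $\mathrm{cone}(X)+\R\xs$. This is a convex cone. Fix a number $D\ge1$ with
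\[
w(\cC\cap\BB)\le\sqrt D,
\]
where $w$ is the Gaussian width and $\BB$ is the unit ball. One can always take $D=d$. One can also take $D=(\overline\omega+2)^2$, where $\overline\omega$ is the width parameter of~\cite{lou} (Appendix~\ref{app:statements}).

When $R$ is large, most rays are either unattenuated or almost extinguished, and they contribute little besides noise. We discard them by the soft localization of Diakonikolas, Kane and Stewart~\cite{dks}. For a unit vector $u$ and $\sigma\in(0,1]$, put
\[
S(u,\sigma)=I_d-(1-\sigma)uu^\top .
\]
To \emph{localize} a batch at $(u,\sigma)$, keep each ray independently with probability $\exp(-\frac12(\sigma^{-2}-1)\ip{a_i}{u}^2)$ and set $b_i=S(u,\sigma)^{-1}a_i$. Multiplying the Gaussian density by this weight shows that a ray is kept with probability $\sigma$, and that the kept $b_i$ are standard Gaussian. The kept pairs $(b_i,y_i)$ therefore satisfy Assumption~\ref{as:noise} with the signal $S(u,\sigma)\xs$. If $u$ points nearly along $\xs$, this is a much thinner object.

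Let $C_0$ be a large constant and $J$ the largest integer with $2^J\le R\wedge n/(C_0D)$. Set $\sigma=2^{-J}$ and $\ell=\sigma R$. The algorithm has three steps, and every localization uses a fresh batch.

\paragraph{Step 1: direction.} Start from any unit vector $u_0$. For $j=0,\dots,J$, localize $n_j=\lfloor\frac n8(\frac34)^{J-j}\rfloor$ rays at $(u_j,2^{-j})$ and write $S_j=S(u_j,2^{-j})$. Let $p_j$ be the projection of the average of $(1-z_i)b_i$ onto $S_j\,\cone(X)$, and set $u_{j+1}=S_j^{-1}p_j/\|S_j^{-1}p_j\|$. Finally put $u=u_{J+1}$ and $S=S(u,\sigma)$.

\paragraph{Step 2: a local variational inequality.} Localize $\lfloor n/6\rfloor$ rays at $(u,\sigma)$, and let $m$ be the number kept. Choose a link $\phi$ and responses $\widetilde z_i$ as follows.
\begin{itemize}
\item If $n\ge C_0RD$, take $\phi=(1-h)/\mhi$ and $\widetilde z_i=(1-z_i)/\mhi$.
\item Otherwise take $\phi(t)=t_+\wedge\ell$, and let $\widetilde z_i\in[0,\ell]$ solve $h(\widetilde z_i)=(z_i\vee h(\ell))\wedge1$.
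\end{itemize}
Let $\Theta=SX\cap2\ell\BB$. From $\theta_0=\mathcal P_\Theta(0)$, run $N$ iterations of
\begin{equation}\label{iteration}
\theta_{k+1}=\mathcal P_\Theta\big(\theta_k-\gamma F(\theta_k)\big),\qquad F(\theta)=\frac1m\sum_{i=1}^m\big(\phi(\ip{b_i}{\theta})-\widetilde z_i\big)b_i,
\end{equation}
with a constant step size $\gamma$. Put $\widetilde x=S^{-1}\theta_N$.

\paragraph{Step 3: the component along $u$.} Let $\Psi(v)=\EE h(vG)$, where $G\sim\NORMAL(0,1)$. For each $\sigma'\in\{\sigma,\sigma/2\}$, localize $\lfloor n/6\rfloor$ rays at $(u,\sigma')$ and compute
\[
\widehat\Psi_{\sigma'}=\Psi\big(\|S(u,\sigma')\widetilde x\|\big)+\text{the average of }z_i-h(\ip{a_i}{\widetilde x})\text{ over the kept rays}.
\]
Let $\widehat v_{\sigma'}$ minimize $|\Psi(v)-\widehat\Psi_{\sigma'}|$ over $v\in[\ell/10,2\ell]$. Output
\[
\xh=\mathcal P_X\big(P_u^\perp\widetilde x+\widehat\beta u\big),\qquad \widehat\beta=\frac{2}{\sqrt3\,\sigma}\big(\widehat v_\sigma^2-\widehat v_{\sigma/2}^2\big)_+^{1/2}.
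\]

The batches use at most $n$ rays in total. If some step is undefined, the output is arbitrary. The two widths in Step~3 make the unknown $\|P_u^\perp\xs\|^2$ cancel exactly, so that the error in $u$ does not bias the estimate of $\ip u\xs$.

\subsection{Additional notation}

The norm $\|\cdot\|$ is Euclidean, $\mathcal P_\Theta$ is the projection onto $\Theta$, and $P_v^\perp$ is the projection onto $v^\perp$. We write $\us=\xs/\|\xs\|$ and $w(T)=\EE\sup_{v\in T}\ip gv$ with $g\sim\NORMAL(0,I_d)$. The matrix $A$ has rows $a_i$. Positive constants $c,C,C_0,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\mlo$ and $\mhi$. For $t>0$, the function $|h'|$ is decreasing and
\begin{equation}\label{hfacts}
\mlo h(t)\le|h'(t)|\le\mhi h(t),\qquad e^{-\mhi t}\le h(t)\le e^{-\mlo t}.
\end{equation}

\subsection{Contributions and comparison to related work}

\begin{enumerate}
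\item \textbf{Sharp guarantees for the Gaussian model.} Theorem~\ref{thm:upper} improves the sample size, iteration count and statistical error of~\cite[Theorem 3]{lou}; see Table~\ref{tab}. Theorem~\ref{thm:lower} is a matching lower bound for Poisson noise. Together they give the sample complexity up to constants for every dimension $d\ge2$, norm $R\ge1$ and intensity $\Ib>0$ (Corollary~\ref{cor}). Theorem~\ref{thm:dose} gives the exact dose exponent when $n\asymp d$.

The Gaussian model is due to Fridovich-Keil et al.~\cite{fk}, whose bounds are exponential in $R$. Charisopoulos and Willett~\cite{cw} obtained polynomial bounds for noiseless monochromatic data. Later work treats perfusion imaging~\cite{kim}, and injectivity and NP-hardness for several materials~\cite{cp}. We know of no earlier minimax lower bound for~\eqref{model}. The difficulty lies in the noise: without it, one can invert $h$ and apply known results on ReLU regression~\cite{solt}.

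The closest statistical results concern logistic regression. Hsu and Mazumdar~\cite{hm} studied estimation of the direction. Chen and Mazumdar~\cite{cm} obtained the minimax rate $\sqrt{Rd/n}+\sqrt{R^3/n}$ by pairing a direction estimate with a debiased norm estimate. Our rate has this shape when $n\gtrsim Rd$, and Step~3 plays the role of their debiasing. Logistic regression has no intensity parameter, and so it has no counterpart of the exchange between rays and dose that we find for $n\ll Rd$.

Step~1 combines localization~\cite{abl,dks} with the linear estimator of Plan, Vershynin and Yudovina~\cite{pvy}. Step~2 is a GLM-tron iteration~\cite{glm}, which we analyze by a small-ball argument in the style of~\cite{mend}.

\item \textbf{Faster reconstruction for nonnegative measurements.} Theorem~\ref{thm:pos} replaces the condition number in~\cite[Theorem 2]{lou} by its square root. For Poisson noise with at least one expected photon per ray, it removes the exponential factor from the iteration count altogether. The proof combines the matching loss~\cite{ahw} with the harmonic-number substitute for the logarithm of a count, which is familiar from entropy estimation~\cite{grass}.
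\end{enumerate}

\section{Theoretical results}

\subsection{Random matrix measurements}

Our main upper bound is the following.

\begin{theorem}\label{thm:upper}
There are constants $C_0,C,\gamma$ with the following property. Suppose Assumptions~\ref{as:design} and~\ref{as:noise} hold and
\begin{equation}\label{ncond}
n\ge C_0D(1+\tau^2R).
\end{equation}
Let $\epsilon\in(0,1)$ and $N\ge C\log(2R/\epsilon)$. Then with probability at least $0.9$, the algorithm of Section~\ref{sec:alg} returns a point with
\[
\|\xh-\xs\|\le\epsilon+C\tau\,e^{CRD/n}\sqrt{\frac{R(D+R^2)}{n}}.
\]
\end{theorem}

The proof is in Section~\ref{pf:upper}. Steps~1 and~3 together make one pass over the data and $O(\log 2R)$ projections. For $X=\R^d$ all projections are explicit, and the cost is $O(nd\log(2R/\epsilon))$ operations plus scalar evaluations of $h$, $\Psi$ and their inverses.

The error in~\cite{lou} is expressed through
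\[
\Err=\sup_{x\ne x'\in X}\Big\langle\frac1n\sum_i\big(y_i-\Ib h(\ip{a_i}{\xs})\big)a_i,\ \frac{x-x'}{\|x-x'\|}\Big\rangle .
\]
For Poisson noise and any $X$ with nonempty interior, the root mean square of $\Err/\Ib$ is of order $\tau\sqrt{d/n}$. Our bound depends on $D$ rather than $d$. When~\eqref{ncond} fails because of the noise term, the bounds for EXACT in Table~\ref{tab} are no better than the trivial bound of order $R$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Method & Rays required & Iterations & Statistical error\\
\hline
PolyakSGM~\cite{cw} & $R^4d$ & $R^6\log(R/\epsilon)$ & (noiseless, $W=1$)\\
EXACT~\cite{lou} & $R^4d+R^8\log R$ & $R^4\log(R/\epsilon)$ & $\tau R^4\sqrt{d/n}$\\
EXACT~\cite{lou} & $d+R^8\log R$ & $e^{24\mhi R}R^4\log(R/\epsilon)$ & $\tau e^{24\mhi R}R^4\sqrt{d/n}$\\
Theorem~\ref{thm:upper} & $d(1+\tau^2R)$ & $\log(R/\epsilon)$ & $\tau e^{CRd/n}\sqrt{R(d+R^2)/n}$\\
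\hline
\end{tabular}
\caption{Guarantees up to constants for an unstructured signal of norm $R\ge2$, with Poisson noise and $\tau^2=1/\Ib$.}\label{tab}
\end{table}

Each factor in our statistical error is necessary, including the exponential.

\begin{theorem}\label{thm:lower}
Consider the Poisson model with i.i.d.\ $\NORMAL(0,I_d)$ measurements, $d\ge2$ and $R\ge1$, and put $\tau^2=1/\Ib$. For every estimator $\xh$ there is a signal with $3R/4\le\|\xs\|\le R$ such that, with probability at least $1/3$,
\[
\|\xh-\xs\|\ge c\min\bigg\{1,\ \tau\,e^{cRd/n}\sqrt{\frac{R(d+R^2)}{n}}\bigg\}.
\]
If $n\le d/4$, the right-hand side can be replaced by $c$.
\end{theorem}

The proof is in Section~\ref{pf:lower}. Let $n^\star(\epsilon)$ be the least $n$ for which some estimator has error at most $\epsilon$ with probability at least $0.9$, for every signal with $R/5\le\|\xs\|\le R$.

\begin{corollary}\label{cor}
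In the setting of Theorem~\ref{thm:lower}, for all $\Ib>0$ and $0<\epsilon\le c$,
\[
n^\star(\epsilon)\asymp d+\frac{Rd}{\log(1+\Xi)},\qquad\text{where }\ \Xi=\frac{\Ib\epsilon^2d}{d+R^2}.
\]
The algorithm of Section~\ref{sec:alg} attains this bound.
\end{corollary}

This settles the allocation of photons up to constants. The total dose $n\Ib$ must be at least of order $R(d+R^2)/\epsilon^2$. That minimum is attained with $n\asymp Rd$ rays of intensity $\Ib\asymp(1+R^2/d)/\epsilon^2$. Using more rays saves at most a constant factor. Using $Rd/q\ge Cd$ rays, for large $q$, multiplies the necessary dose by $e^{\Theta(q)}$.

When $n$ is proportional to $d$, the constant in this exponent can be identified.

\begin{theorem}\label{thm:dose}
Fix $h$, $\alpha>2$ and $\eta>0$, and define $\zeta_\alpha$ by $\Pr\{0<G<\zeta_\alpha\}=1/\alpha$ for $G\sim\NORMAL(0,1)$. Consider the Poisson model under Assumption~\ref{as:design}, as $d,R\to\infty$ with $n/d\to\alpha$.
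\begin{enumerate}
\item[(a)] If $\log\Ib\ge(\mlo\zeta_\alpha+\eta)R$, then least squares on a subset of the rays has $\|\xh-\xs\|\to0$ in probability, uniformly in $\xs$.
\item[(b)] If $\log\Ib\le(\mlo\zeta_\alpha-\eta)R$, there is $c'>0$ such that eventually every estimator has $\Pr\{\|\xh-\xs\|\ge c'\}\ge1/3$ for some $\xs$.
\end{enumerate}
\end{theorem}

In words, the source must be bright enough that $d$ rays are attenuated without being extinguished. The threshold depends only on the most penetrating wavelength. The proof is in Section~\ref{pf:dose}.

\subsection{Positive measurements and positive signal}

Now let the $a_i$ be fixed nonnegative vectors, and let $X\subseteq\R_+^d$ be compact and convex. Put $T=\max_{i,\,x\in X}\ip{a_i}{x}$ and $\lambda_+=\|A\|_{\rm op}^2/n$. Suppose we know $\lambda_-\in(0,\lambda_+]$ with $\|A(x-\xs)\|^2\ge n\lambda_-\|x-\xs\|^2$ for all $x\in X$.

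\begin{theorem}\label{thm:pos}
Let $x_0\in X$, $\epsilon>0$ and $L=\log(2+\|x_0-\xs\|/\epsilon)$. The restarted accelerated gradient method of Section~\ref{pf:pos}, started at $x_0$, has the following guarantees.
\begin{enumerate}
\item[(a)] For arbitrary noise, $O\big(L\sqrt{e^{\mhi T}\lambda_+/\lambda_-}\big)$ iterations give
\[
\|\xh-\xs\|\le\epsilon+\frac{6\,\Err}{\Ib\,\lambda_-|h'(T)|}.
\]
\item[(b)] In the Poisson model with $\Ib h(T)\ge1$, $O\big(L\sqrt{\mhi\lambda_+/(\mlo\lambda_-)}\big)$ iterations give
\[
\big(\EE\|\xh-\xs\|^2\big)^{1/2}\le\epsilon+\frac{14}{\mlo}\sqrt{\frac{d}{n\lambda_-\Ib h(T)}}.
\]
\end{enumerate}
\end{theorem}

For comparison, \cite[Theorem 2]{lou} gives the error in (a), with $4$ in place of $6$, after order $Le^{\mhi T}\lambda_+/\lambda_-$ iterations. The iteration count in (b) does not depend on the thickness $T$. Its error grows like $h(T)^{-1/2}$, whereas the bound in (a) multiplies the noise by $|h'(T)|^{-1}\asymp h(T)^{-1}$.

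\section{Proofs}

The auxiliary lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Put $q=RD/n$. The definition of $J$ and condition~\eqref{ncond} give
\begin{equation}\label{params}
1\le\ell\le2+2C_0q,\qquad n\sigma\ge\tfrac12C_0(1+\tau^2)D,
\end{equation}
and $\ell<2$ when $n\ge C_0RD$. By Chebyshev's inequality, a batch of $n'$ rays localized at width $\sigma'$ keeps at least $n'\sigma'/2$ rays, except with probability $4/(n'\sigma')$. For large $C_0$, with probability $0.99$, the three batches of Steps~2 and~3 thus keep at least $n\sigma/28$ rays each. When analyzing a batch we condition on the earlier batches and on the number of rays kept.

The first lemma shows that localization shrinks the signal without inflating the width.

\begin{lemma}\label{lem:cone}
Let $u'$ be a unit vector with $\|P_{u'}^\perp\us\|\le\sigma'\le1$, and let $S'=S(u',\sigma')$. Then $\|P_{\us}^\perp v\|\le\sqrt2\|S'v\|$ for all $v$, and
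\[
\sigma'\|\xs\|\le\|S'\xs\|\le\sqrt2\sigma'\|\xs\|,\qquad w(S'\cC\cap\BB)\le4\sqrt D.
\]
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $(b_i,e_i)_{i=1}^m$ be i.i.d.\ with $b_i\sim\NORMAL(0,I_d)$ and $\EE[e_i^2\mid b_i]\le s^2$. Suppose the law of $e_i$ given $b_i$ depends only on $G_i=\ip{b_i}{\bar\theta}$, for a unit vector $\bar\theta$. Then for every cone $\cK$,
\[
\EE\sup_{v\in\cK\cap\BB}\Big\langle\frac1m\sum_ie_ib_i-\EE[e_1G_1]\bar\theta,\ v\Big\rangle\le\frac{s\,(1+w(\cK\cap\BB))}{\sqrt m}.
\]
\end{lemma}

\paragraph{Analysis of Step 1.} We show that with probability $0.99$,
\begin{equation}\label{direction}
\|u-\us\|\le\sigma/2.
\end{equation}
Suppose $\|P_{u_j}^\perp\us\|\le2^{-j}$, which is automatic for $j=0$. Put $\theta=S_j\xs$ and $\bar\theta=\theta/\|\theta\|$. Lemma~\ref{lem:cone} gives $\|\theta\|\ge\ell/5\ge1/5$. The average $\widehat g$ of $(1-z_i)b_i$ has mean $\eta\bar\theta$, where
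\[
\eta=\EE\big[(1-h(\|\theta\|G))G_+\big]\ge\eta_0:=\EE\big[(1-e^{-\mlo G_+/5})G_+\big]>0.
\]
The point $\eta\bar\theta$ lies in $S_j\cone(X)$, so $\|p_j-\eta\bar\theta\|^2\le\ip{\widehat g-\eta\bar\theta}{p_j-\eta\bar\theta}$. Since $p_j-\eta\bar\theta\in S_j\cC$, it follows that
\[
\|p_j-\eta\bar\theta\|\le\sup_{v\in S_j\cC\cap\BB}\ip{\widehat g-\eta\bar\theta}{v}.
\]
We have $n_j2^{-j}\ge\frac{n\sigma}{16}(3/2)^{J-j}$. Apply Lemmas~\ref{lem:cone} and~\ref{lem:mult} with $s^2=1+\tau^2$, together with~\eqref{params} and Markov's inequality. They show that the supremum is at most $\eta_0/10$, except with probability $CC_0^{-1/2}(2/3)^{(J-j)/2}$. This includes the event that too few rays are kept. For large $C_0$ these probabilities sum to at most $0.01$.

On the good event, $S_j^{-1}p_j=\eta\xs/\|\theta\|+v$ with $\|S_jv\|\le\eta_0/10$. Hence $\|v\|\le2^j\eta_0/10$, and Lemma~\ref{lem:cone} gives
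\[
\|P_{\us}^\perp v\|\le\sqrt2\eta_0/10,\qquad \eta\|\xs\|/\|\theta\|\ge2^j\eta_0/\sqrt2.
\]
So the angle between $u_{j+1}$ and $\us$ is acute, with tangent at most $2^{-j}\frac{\sqrt2/10}{1/\sqrt2-1/10}<2^{-j-1}$. Thus $\|u_{j+1}-\us\|\le2^{-j-1}$. This continues the induction and proves~\eqref{direction}.

\paragraph{Analysis of Step 2.} Assume~\eqref{direction}, and put $\theta_\star=S\xs$ and $\cK=S\cC$. By Lemma~\ref{lem:cone}, $\ell/5\le\|\theta_\star\|\le2\ell$ and $w(\cK\cap\BB)\le4\sqrt D$. In particular $\theta_\star\in\Theta$ and $\Theta-\theta_\star\subseteq\cK\cap4\ell\BB$. For either choice of link, $\phi$ is nondecreasing and $1$-Lipschitz, with slope at least $c_0=\mlo e^{-2\mhi}/\mhi$ on $[0,\ell]$. Let $B$ be the matrix with rows $b_i$.

\begin{lemma}\label{lem:design}
There are constants $\nu\in(0,1)$ and $C$, independent of $C_0$, such that if $m\ge CD$, then with probability $0.98$ both of the following hold:
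\begin{align}
\ip{F(\theta_\star+\Delta)-F(\theta_\star)}{\Delta}&\ge\nu\|\Delta\|^2&&\text{for all }\Delta\in\cK\cap4\ell\BB,\label{mono}\\
\|B(v-v')\|/\sqrt m&\le\|v-v'\|+\tfrac{\nu}{12}(\|v\|+\|v'\|)&&\text{for all }v,v'\in\cK.\label{dev}
\end{align}
\end{lemma}

We now fix $C_0$ so large that the lemma applies, and take $\gamma=\nu/8$. Define
\[
Z=\sup_{v\in\cK\cap\BB}\ip{-F(\theta_\star)}{v},\qquad\Delta=\theta_k-\theta_\star,\qquad\Delta'=\theta_{k+1}-\theta_\star,\qquad V=F(\theta_k)-F(\theta_\star).
\]
Write $r=\|\Delta\|$, $r'=\|\Delta'\|$ and $\delta=\|\Delta'-\Delta\|$. Since $\phi$ is $1$-Lipschitz, \eqref{dev} gives
\[
|\ip V{\Delta'-\Delta}|\le\frac1m\|B\Delta\|\,\|B(\Delta'-\Delta)\|\le2r\Big(\delta+\frac\nu{12}(r+r')\Big).
\]
The optimality condition for the projection in~\eqref{iteration} is $r'^2\le\ip{\Delta-\gamma F(\theta_k)}{\Delta'}$. Using $2\ip\Delta{\Delta'}=r^2+r'^2-\delta^2$ and~\eqref{mono}, we obtain
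\[
r'^2\le r^2-\delta^2-2\gamma\nu r^2+4\gamma r\delta+\frac{\gamma\nu}{3}r(r+r')+2\gamma Zr'.
\]
Now apply the three inequalities
\[
4\gamma r\delta-\delta^2\le\tfrac{\gamma\nu}2r^2,\qquad r(r+r')\le\tfrac32r^2+\tfrac12r'^2,\qquad2\gamma Zr'\le\tfrac{\gamma\nu}3r'^2+\tfrac38Z^2.
\]
They give $(1-\frac{\gamma\nu}2)r'^2\le(1-\gamma\nu)r^2+\frac38Z^2$, and hence $r'^2\le(1-\nu^2/16)r^2+Z^2$. Iterating,
\begin{equation}\label{rho0}
\rho:=\|S(\widetilde x-\xs)\|\le4\ell e^{-\nu^2N/32}+4Z/\nu.
\end{equation}

To bound $Z$, apply Lemma~\ref{lem:mult} to $e_i=\widetilde z_i-\phi(\ip{b_i}{\theta_\star})$.
\begin{itemize}
\item If $n\ge C_0RD$, then $e_i$ is conditionally centered and we may take $s=\tau/\mhi$. So $\EE Z\lesssim\tau\sqrt{D/m}\lesssim\tau\sqrt q$, and here $q\le1$.
\item Otherwise, $\widetilde z_i$ and $\phi(\ip{b_i}{\theta_\star})$ are the images of $z_i$ and of its conditional mean under the same map, namely clipping followed by $h^{-1}$. By~\eqref{hfacts} this map is $(e^{\mhi\ell}/\mlo)$-Lipschitz. So we may take $s=\tau e^{\mhi\ell}/\mlo$, and $|\EE e_1G_1|\le s$. Thus $\EE Z\lesssim\tau e^{\mhi\ell}$, and here $q>1/C_0$.
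\end{itemize}
In both cases, Markov's inequality and~\eqref{rho0} show that with probability $0.99$,
\begin{equation}\label{rho}
\rho\le4\ell e^{-cN}+C\tau e^{\mhi\ell}(1\wedge\sqrt q).
\end{equation}

\paragraph{Analysis of Step 3.} Let $\beta=\ip u\xs$. By~\eqref{direction}, $\beta\ge\frac78\|\xs\|\ge R/6$. The numbers $v_{\sigma'}=\|S(u,\sigma')\xs\|$ lie in $[\ell/10,2\ell]$ and satisfy $v_{\sigma'}^2=\sigma'^2\beta^2+\|P_u^\perp\xs\|^2$. Therefore
\[
\beta^2=\frac4{3\sigma^2}\big(v_\sigma^2-v_{\sigma/2}^2\big).
\]
For a kept ray and fixed $x$, we have $\ip{a_i}x\sim\NORMAL(0,\|S(u,\sigma')x\|^2)$. So $\widehat\Psi_{\sigma'}$ is unbiased for $\Psi(v_{\sigma'})$. Since $h$ is $\mhi$-Lipschitz, its variance is at most $28(\tau^2+\mhi^2\rho^2)/(n\sigma)$. For $0<v\le2\ell$,
\[
-\Psi'(v)=\EE\big[|h'(vG)|G_+\big]\ge\mlo e^{-2\mhi}\,\EE\big[G\,\mathbf 1\{0<G<1/\ell\}\big]\gtrsim\ell^{-2}.
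\]
By Chebyshev's inequality, with probability $0.98$, both estimates obey $|\widehat v_{\sigma'}-v_{\sigma'}|\lesssim\ell^2(\tau+\rho)/\sqrt{n\sigma}$. Consequently,
\[
|\widehat\beta-\beta|\le\frac{|\widehat\beta^2-\beta^2|}{\beta}\lesssim\frac{\ell^3}{R\sigma^2}\cdot\frac{\tau+\rho}{\sqrt{n\sigma}}=\sqrt{\frac{\ell R^3}n}\,(\tau+\rho).
\]

\paragraph{Conclusion.} We have $\|\xh-\xs\|\le\|P_u^\perp(\widetilde x-\xs)\|+|\widehat\beta-\beta|\le\rho+|\widehat\beta-\beta|$. Substituting~\eqref{rho} and using $\ell\le R$ gives
\[
\|\xh-\xs\|\le CR^3e^{-cN}+C\tau e^{C\ell}\big(\sqrt q+\sqrt{R^3/n}\big).
\]
The theorem follows from~\eqref{params} and the choice of $N$. The failure probabilities sum to less than $0.1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

The proof is a version of Assouad's method in which the perturbations depend on the design. They are chosen to be invisible to the most informative rays.

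Let $x_0=(R-\frac18,0,\dots,0)$. Draw the signal independently of $A$ as
\[
x\sim\NORMAL(x_0,\Gamma),\qquad\Gamma=120^{-2}\,\mathrm{diag}(1,1/d,\dots,1/d).
\]
By Markov's inequality, $\|x-x_0\|\le1/8$ with probability at least $0.99$, and then $3R/4\le\|x\|\le R$. So it suffices to show that the claimed error occurs with probability at least $0.36$ under this prior.

Write $a_i=(G_i,g_i)$ and $v=(v_1,v_\perp)$ in $\R\times\R^{d-1}$. Given an interval $\mathcal I$, let $\cS=\{i:G_i\in\mathcal I\}$. Let $\cF$ be generated by all the $G_i$ and by $(g_i)_{i\in\cS}$. Given $\cF$, the remaining $g_i$ are independent standard Gaussian vectors. Define $f(t)=\frac{\mhi^2}4e^{-\mlo t}\mathbf 1\{t>0\}$ and
\[
\cH(v)=\Ib\sup_{\|x'-x_0\|\le1/4}\ \sum_{i\notin\cS}\EE\big[\ip{a_i}v^2f(\ip{a_i}{x'})\mid\cF\big].
\]

\begin{lemma}\label{lem:shift}
Let $v\ne0$ be $\cF$-measurable and orthogonal to $a_i$ for all $i\in\cS$. On the event that $v^\top\Gamma^{-1}v\le10^{-4}$ and $\cH(v)\le10^{-4}$, every estimator satisfies
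\[
\Pr\big\{|\ip{\xh-x}v|\ge\|v\|^2/2\ \big|\ \cF\big\}\ge0.48.
\]
\end{lemma}

\paragraph{Many directions at once.} Suppose that on some event in $\cF$ we have $1\le k\le d-1-|\cS|$, and $\cH(v)\le M\|v\|^2$ whenever $v_1=0$. Choose $\cF$-measurable orthonormal vectors $w_1,\dots,w_k$ with first coordinate zero and orthogonal to $a_i$ for $i\in\cS$. Lemma~\ref{lem:shift} applies to each $\delta w_j$ with $\delta^2=c\min\{1/d,1/M\}$. The fraction of indices $j$ with $|\ip{\xh-x}{w_j}|\ge\delta/2$ thus has conditional mean at least $0.48$. It is therefore at least $0.1$ with conditional probability at least $0.4$. With that conditional probability,
\begin{equation}\label{many}
\|\xh-x\|^2\ge\frac{k\delta^2}{40}\gtrsim\frac kd\min\Big\{1,\frac dM\Big\}.
\end{equation}
If $n\le d/4$, take $\mathcal I=\R$ and $k=\lceil d/4\rceil$. Then $\cH\equiv0$, and~\eqref{many} gives the last claim of the theorem.

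\paragraph{Bounding $\cH$.} For $x'$ in the definition of $\cH$ and $i\notin\cS$, we have $\ip{a_i}{x'}=x_1'G_i+Z_i$. Here $x_1'\ge R-\frac38$, and $Z_i$ is conditionally a centered Gaussian of variance at most $1/16$. Fix $\lambda>0$. Use $f(t)\lesssim e^{-\mlo t}$ when $G_i\ge0$, and $f(t)\lesssim e^{\lambda t}$ when $G_i<0$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{Hbound}
\cH(v)\le Ce^{\lambda^2/16}\,\Ib\sum_{i\notin\cS}\big(v_1^2G_i^2+\|v_\perp\|^2\big)\exp\Big(-\big(R-\tfrac38\big)\big(\mlo(G_i)_++\lambda(-G_i)_+\big)\Big).
\end{equation}
Take $\lambda=\mlo$ and $\mathcal I=[-\kappa,\kappa]$ with $\kappa=d/(200n)$, and put $q=Rd/n$. Then $\EE|\cS|\le d/250$. With $c_1=\mlo/800$ and $p\in\{0,2\}$, bounding the Gaussian density by a constant gives
\[
\EE\sum_{i\notin\cS}|G_i|^pe^{-\mlo R|G_i|/2}\lesssim nR^{-1-p}e^{-c_1q}.
\]
Note that $R-\frac38\ge R/2$. By Markov's inequality, with probability at least $0.95$, we have $|\cS|\le d/4$ and
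\begin{equation}\label{Hfinal}
\cH(v)\lesssim\Ib\,ne^{-c_1q}\Big(\frac{v_1^2}{R^3}+\frac{\|v_\perp\|^2}R\Big)\qquad\text{for all }v.
\end{equation}

\paragraph{Case 1: $R^2\le d(1\vee q^2)$.} Apply~\eqref{many} with $k=\lceil d/4\rceil$ and $M\asymp\Ib ne^{-c_1q}/R$. With probability at least $0.38$, it gives $\|\xh-x\|^2\gtrsim\min\{1,\tau^2qe^{c_1q}\}$. This suffices, because $R(d+R^2)/n\le q(2+q^2)\lesssim qe^{c_1q/2}$.

\paragraph{Case 2: $R^2>d(1\vee q^2)$.} Let $w_0\in\R^{d-1}$ be the minimum-norm solution of $\ip{g_i}{w_0}=-G_i$ for $i\in\cS$. It is zero if $\cS$ is empty. If $1\le|\cS|\le d/4$, then $d\ge4$, and the formula for the mean of an inverse Wishart matrix gives
\[
\EE\big[\|w_0\|^2\mid G_1,\dots,G_n\big]=\frac{\sum_{i\in\cS}G_i^2}{d-2-|\cS|}\le\kappa^2.
\]
So with probability at least $0.94$, both~\eqref{Hfinal} and $\|w_0\|\le10\kappa\le q/R$ hold. On this event, $v=\delta(1,w_0)$ satisfies
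\[
v^\top\Gamma^{-1}v\lesssim\delta^2\Big(1+\frac{dq^2}{R^2}\Big)\le2\delta^2,\qquad\cH(v)\lesssim\delta^2\,\frac{\Ib n}{R^3}(1+q^2)e^{-c_1q}.
\]
Lemma~\ref{lem:shift} therefore applies with $\delta^2=c\min\{1,\tau^2e^{c_1q/2}R^3/n\}$. It gives $\|\xh-x\|\ge\delta/2$ with probability at least $0.45$. Since $R(d+R^2)\le2R^3$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:dose}}\label{pf:dose}

Here constants may depend on $h$, $\alpha$ and $\eta$.

\paragraph{Part (a).} Choose $\zeta>\zeta_\alpha$ with $\mlo\zeta<\mlo\zeta_\alpha+\eta$, and put $\ell=\zeta R$. Select the rays $\mathcal M=\{i:h(\ell)\le z_i\le h(1)\}$, and set $\widetilde z_i=h^{-1}(z_i)\in[1,\ell]$ for these rays. Let $\xh$ minimize $\sum_{i\in\mathcal M}(\widetilde z_i-\ip{a_i}x)^2$.

Write $t_i=\ip{a_i}\xs$ and $G_i=\ip{a_i}\us$. Since $h(t)\gtrsim e^{-\mlo t}$ for $t\ge0$, the number $\varepsilon^2=1/(\Ib h(\ell+1))$ is at most $Ce^{-cR}$. We use two facts. First,
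\[
\EE\big[(\sqrt{z_i}-\sqrt{h(t_i)})^2\mid a_i\big]\le\mathrm{Var}(z_i\mid a_i)/h(t_i)=1/\Ib.
\]
Second, \eqref{hfacts} implies that for $t'\in[1,\ell]$ and all $t\in\R$,
\[
\big|\sqrt{h(t')}-\sqrt{h(t)}\big|\ge\tfrac12\mlo\sqrt{h(\ell+1)}\,\big(|t'-t|\wedge1\big).
\]
For $i\in\mathcal M$ we have $|\widetilde z_i-t_i|\le(\ell+|t_i|)(|\widetilde z_i-t_i|\wedge1)$. Hence
\begin{equation}\label{resid}
\EE\sum_{i\in\mathcal M}(\widetilde z_i-t_i)^2\lesssim nR^2\varepsilon^2=o(d).
\end{equation}

The same two facts show that a ray with $t_i\in[2,\ell-1]$ is selected with conditional probability $1-O(\varepsilon^2)$. This covers all rays with $10/R\le G_i\le\zeta-1/R$. Since $\Pr\{0<G<\zeta\}>1/\alpha$, Chebyshev's inequality gives $m=|\mathcal M|\ge(1+c)d$ and $\|G_{\mathcal M}\|^2\ge cd$ with probability $1-o(1)$, where $G_{\mathcal M}=(G_i)_{i\in\mathcal M}$.

Condition on all $(G_i,y_i)$. In a basis starting with $\us$, the selected design is $[G_{\mathcal M},B]$, where $B$ is a standard Gaussian matrix. Let $g\sim\NORMAL(0,I_m)$ be independent of $B$. By rotation invariance, the singular values of the design have the same law as those of
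\[
[g,B]\ \mathrm{diag}\big(\|G_{\mathcal M}\|/\|g\|,1,\dots,1\big).
\]
The least singular value of $[g,B]$ is at least $\sqrt m-\sqrt d-t$ with probability $1-e^{-t^2/2}$~\cite{ds}. So the selected design has least singular value $\gtrsim\sqrt d$ with probability $1-o(1)$. Together with~\eqref{resid}, this proves (a). All estimates are uniform in $\xs$.

\paragraph{Part (b).} Choose $\zeta\in(0,\zeta_\alpha)$ with $\mlo\zeta>\mlo\zeta_\alpha-\eta$, and then $\kappa>0$ with $\Pr\{-\kappa\le G\le\zeta\}<1/\alpha$. Use the prior of Section~\ref{pf:lower} with $\mathcal I=[-\kappa,\zeta]$ and $\lambda=\mlo\zeta/\kappa$. With probability $1-o(1)$ we have $d-1-|\cS|\ge cd$. Every exponential in~\eqref{Hbound} is at most $e^{-\mlo\zeta(R-3/8)}$, so we may take $M=Cn\Ib e^{-\mlo\zeta R}=o(d)$. Now~\eqref{many} proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:pos}}\label{pf:pos}

Let $\psi$ be a transformation of the counts, and let $\phi$ satisfy $0<\phi_-\le\phi'\le\phi_+$ on $[0,T]$. Extend $\phi$ affinely to $\R$, and define the matching loss
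\[
\mathcal L(x)=\frac1n\sum_i\int_0^{\ip{a_i}x}\big(\phi(t)-\psi(y_i)\big)\,dt.
\]
It is convex, with a $\phi_+\lambda_+$-Lipschitz gradient. Put $\xi_i=\psi(y_i)-\phi(\ip{a_i}\xs)$ and $Q(x)=\|A(x-\xs)\|/\sqrt n$. Let $E\ge0$ satisfy $\ip\xi{A(x-\xs)}/n\le E\,Q(x)$ on $X$. Then $\mathcal L(x)-\mathcal L(\xs)\ge\frac12\phi_-Q(x)^2-E\,Q(x)$. So for $x\in X$ and $\delta\ge0$,
\begin{equation}\label{growth}
\mathcal L(x)\le\mathcal L(\xs)+\delta\quad\Longrightarrow\quad\|x-\xs\|\le r_0+\sqrt{\frac{2\delta}{\phi_-\lambda_-}},\qquad r_0=\frac{2E}{\phi_-\sqrt{\lambda_-}}.
\end{equation}
In particular, a minimizer $\bar x$ of $\mathcal L$ on $X$ is within $r_0$ of $\xs$.

By~\cite[Theorem 4.4]{bt}, $k$ steps of FISTA from $x$ return $x^+\in X$ with $\mathcal L(x^+)-\mathcal L(\bar x)\le2\phi_+\lambda_+\|x-\bar x\|^2/(k+1)^2$. Take $k=\big\lceil4\sqrt{\phi_+\lambda_+/(\phi_-\lambda_-)}\big\rceil$. Then~\eqref{growth} gives $\|x^+-\xs\|\le\frac12\|x-\xs\|+\frac32r_0$. Restarting $O(L)$ times yields error at most $\epsilon+3r_0$.

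For (a), take $\psi(y)=-y/\Ib$ and $\phi=-h$ on $[0,T]$. Then $\phi_-=|h'(T)|$ and $\phi_+/\phi_-\le e^{\mhi T}$, and we may take $E=\Err/(\Ib\sqrt{\lambda_-})$.

For (b), let $H_y=\sum_{j=1}^y1/j$. For $Y\sim\mathrm{Poi}(\lambda)$,
\[
\frac{d}{d\lambda}\EE H_Y=\EE\frac1{Y+1}=\frac{1-e^{-\lambda}}\lambda,\qquad\mathrm{Var}(H_Y)\le\lambda\,\EE\frac1{(Y+1)^2}\le\frac2\lambda.
\]
The variance bound uses the Poisson Poincar\'e inequality $\mathrm{Var}\,\varphi(Y)\le\lambda\EE(\varphi(Y+1)-\varphi(Y))^2$~\cite{kl}. Take $\psi(y)=-H_y$ and $\phi(t)=-\EE H_Y$ with $\lambda=\Ib h(t)$. Then
\[
\phi'(t)=\big(1-e^{-\Ib h(t)}\big)\frac{|h'(t)|}{h(t)}\in\big[(1-e^{-1})\mlo,\ \mhi\big].
\]
The $\xi_i$ are independent and centered. We may take $E=\|\Pi\xi\|/\sqrt n$, where $\Pi$ projects onto the range of $A$. Thus $\EE[E^2]\le2d/(n\Ib h(T))$, and (b) follows because $6\sqrt2/(1-e^{-1})<14$. \qed

\section{Discussion}

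For Gaussian measurements, the thickness of the object sets the scale $Rd$ at which rays and dose begin to trade off exponentially. It affects the iteration count only logarithmically.

Theorem~\ref{thm:upper} is narrower than~\cite[Theorem 3]{lou} in three respects. It needs the independence and variance conditions of Assumption~\ref{as:noise}. It assumes $R\ge1$. It also holds with constant probability, although the usual median trick gives confidence $1-\delta$ at the cost of a factor $O(\log(1/\delta))$ in the sample size.

Our lower bounds concern unstructured signals and errors below a constant. The minimax rate for larger errors, lower bounds for specific constraint sets, and a sharp dose law for Radon measurements remain open. We do not treat several materials, for which worst-case reconstruction is NP-hard~\cite{cp}.

\appendix
\section{Proof of statements in the main text}\label{app:statements}

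\paragraph{Comparison of widths.} The parameter of~\cite{lou} is $\overline\omega=\EE\omega$, where $\omega=\sup_{v\in X}\ip g{P_{\us}^\perp v}/\|P_{\us}^\perp v\|$. Since $\cC=\R\us\oplus\cone(P_{\us}^\perp X)$, we have $w(\cC\cap\BB)\le\EE|G|+\EE\omega_+$. The variable $\omega$ dominates a standard Gaussian, so $\EE\omega_+\le\overline\omega+\EE G_+$. Hence $w(\cC\cap\BB)\le\overline\omega+2$.

\paragraph{Proof of Corollary~\ref{cor}.} Put $q=Rd/n$, so that $\tau^2R(d+R^2)/n=\epsilon^2q/\Xi$.

For the upper bound, take $X=\R^d$ and $D=d$. Suppose $n\ge2C_0d$ and $q\le c\log(1+\Xi)$ for a small $c$. Then $\tau^2q\le q/\Xi\le c$, so~\eqref{ncond} holds. The squared statistical error in Theorem~\ref{thm:upper} is at most $C\epsilon^2qe^{Cq}/\Xi$. This is at most $\epsilon^2/4$, because $4Cqe^{Cq}\le e^{5Cq}-1\le\Xi$. Apply the theorem with $\epsilon/2$.

For the lower bound, let $\epsilon$ be smaller than the constant in Theorem~\ref{thm:lower}. Success with probability $0.9$ then forces $n>d/4$ and $qe^{cq}\lesssim\Xi$. Since $e^{cq}-1\le cqe^{cq}$, we get $q\lesssim\log(1+\Xi)$. \qed

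\section{Proof of auxiliary lemmas}\label{app:lemmas}

We use the following consequence of the Sudakov--Fernique inequality: $w(MT)\le w(T)$ whenever $\|M\|_{\rm op}\le1$.

\subsection{Proof of Lemma~\ref{lem:cone}}

The bounds on $\|S'\xs\|$ follow from $\|S'v\|^2=\|P_{u'}^\perp v\|^2+\sigma'^2\ip{u'}v^2$. Since $\|P_{\us}^\perp u'\|=\|P_{u'}^\perp\us\|\le\sigma'$,
\[
\|P_{\us}^\perp v\|\le\|P_{u'}^\perp v\|+\sigma'|\ip{u'}v|\le\sqrt2\|S'v\|.
\]
Now let $v\in\cC$ with $\|S'v\|\le1$. Then $P_{\us}^\perp v\in\cC\cap\sqrt2\BB$. So $S'v$ is the sum of a point of $S'(\cC\cap\sqrt2\BB)$ and a multiple of $S'\us$ of norm at most $1+\sqrt2$. Hence $w(S'\cC\cap\BB)\le\sqrt{2D}+(1+\sqrt2)\EE|G|\le4\sqrt D$. \qed

\subsection{Proof of Lemma~\ref{lem:mult}}

The component of $\frac1m\sum_ie_ib_i$ along $\bar\theta$ has mean $\EE[e_1G_1]$ and variance at most $s^2/m$. Given all $(e_i,G_i)$, the orthogonal component has the law of $\frac1m\|e\|P_{\bar\theta}^\perp g$. Since $\EE\|e\|\le s\sqrt m$, the two components contribute at most $s/\sqrt m$ and $s\,w(\cK\cap\BB)/\sqrt m$. \qed

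\subsection{Proof of Lemma~\ref{lem:design}}

Let $t_i=\ip{b_i}{\theta_\star}$ and $\chi(t)=t^2\wedge\frac1{256}$. If $t\in[\ell/4,3\ell/4]$, then $(\phi(t+\delta)-\phi(t))\delta\ge c_0(\delta^2\wedge\ell^2/16)$ for all $\delta$. For other $t$ the left side is nonnegative. So for $0<\|\Delta\|\le4\ell$ and $v=\Delta/\|\Delta\|$, the left side of~\eqref{mono} is at least
\[
c_0\|\Delta\|^2\,\frac1m\sum_iY_i(v),\qquad Y_i(v)=\mathbf 1\{\ell/4\le t_i\le3\ell/4\}\,\chi(\ip{b_i}v).
\]
Because $\|\theta_\star\|/\ell\in[1/5,2]$, the indicator has mean at least a universal constant $p_0>0$. For a unit vector $v$, we have $\Pr\{|\ip{b_i}v|\le p_0/2\}\le p_0/2$. Thus $\EE Y_i(v)\ge2c_2$, where $c_2=\frac{p_0}4\chi(p_0/2)$.

Each $Y_i(v)$ is a $1$-Lipschitz function of $\ip{b_i}v$ that vanishes at zero. Symmetrization and the contraction principle~\cite[Theorem 4.12]{lt}, with Rademacher signs $\varepsilon_i$, give
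\[
\EE\sup_{v\in\cK\cap\BB}\Big(\EE Y_1(v)-\frac1m\sum_iY_i(v)\Big)\le\frac2m\,\EE\sup_{v\in\cK\cap\BB}\sum_i\varepsilon_i\ip{b_i}v\le8\sqrt{D/m}.
\]
The supremum on the left is nonnegative. For $m\ge CD$, Markov's inequality bounds it by $c_2$ with probability $0.99$. This proves~\eqref{mono} with $\nu=c_0c_2$.

For~\eqref{dev}, let $\mathcal T=(\cK\cap\BB)-(\cK\cap\BB)$. This set is symmetric, with $w(\mathcal T)\le8\sqrt D$. The matrix deviation inequality~\cite[Theorem 9.1.1]{ver} states that
\[
\EE\sup_{v\in\mathcal T}\big|\|Bv\|-\sqrt m\|v\|\big|\le Cw(\mathcal T).
\]
For $m\ge CD$, this supremum is at most $\nu\sqrt m/12$ with probability $0.99$. Rescaling by $\|v\|\vee\|v'\|$ gives~\eqref{dev}. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

Condition on $A$ and on any internal randomness of the estimator. Let $\mathbb Q$ be the law of $(x,y)$. Let $\mathbb Q'$ be its law when $x$ has the same prior but $y$ is generated from $x+v$. The events
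\[
\mathcal E_0=\{|\ip{\xh-x}v|<\|v\|^2/2\},\qquad\mathcal E_1=\{|\ip{\xh-x-v}v|<\|v\|^2/2\}
\]
are disjoint. Now $\mathbb Q'(\mathcal E_1)$ is the probability of $\mathcal E_0$ under the shifted prior $\NORMAL(x_0+v,\Gamma)$. By Pinsker's inequality, the two priors are within total variation distance $\frac12(v^\top\Gamma^{-1}v)^{1/2}\le0.005$. Therefore
\begin{equation}\label{twopoint}
\mathbb Q(\mathcal E_0)\le\mathbb Q'(\mathcal E_1)+0.005\le1-\mathbb Q(\mathcal E_0)+\mathrm{TV}(\mathbb Q,\mathbb Q')+0.005.
\end{equation}

Two product Poisson laws with means $(\lambda_i)$ and $(\lambda_i')$ have Hellinger affinity $\exp(-\frac12\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2)$. Their squared total variation distance is thus at most $\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$. By~\eqref{hfacts}, the squared derivative of $\sqrt h$ is at most $f$. For the signals $x$ and $x+v$, the rays in $\cS$ contribute nothing, and the sum is at most
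\[
\Ib\int_0^1\sum_{i\notin\cS}\ip{a_i}v^2f(\ip{a_i}{x+tv})\,dt.
\]
The hypothesis implies $\|v\|\le1/8$. So when $\|x-x_0\|\le1/8$, the conditional expectation of this quantity given $\cF$ is at most $\cH(v)$. By Jensen's inequality,
\[
\EE[\mathrm{TV}(\mathbb Q,\mathbb Q')\mid\cF]\le0.01+\sqrt{\cH(v)}\le0.02.
\]
Averaging~\eqref{twopoint} gives $\Pr\{\mathcal E_0\mid\cF\}\le0.52$. \qed

\end{document}
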